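\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\Irr}{\mathsf{Irreducible}}
\newcommand{\App}{\mathsf{Approx}}
\newcommand{\Exc}{\mathsf{Excess}}
\newcommand{\Flu}{\mathsf{Fluct}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}

\title{A Short Proof of the Scaling Laws for Data Reuse in Linear Regression}
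\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several passes over a dataset can give a better scaling law than one pass.
\citet{lin2025reuse} proved this for sketched linear regression with power-law spectra, through upper and lower bounds on the approximation, bias, variance and fluctuation errors of multi-pass \emph{stochastic gradient descent} (SGD).
We give a short proof of their theorem, whose only non-elementary input is the standard operator-norm bound for Gaussian sample covariances.
The main step bounds the sampling noise of SGD by the \emph{average} squared residual times the \emph{largest} leverage score. This makes the leave-one-out analysis and the perturbation expansion of the original proof unnecessary.
The argument also removes one term from the fluctuation upper bound and extends both fluctuation bounds to longer training.
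Three hypotheses that the original statement leaves implicit are spelled out and shown to be necessary.
\end{abstract}

\section{Introduction}

Neural scaling laws describe test error as a sum of power laws in the model size $M$ and the sample size $N$ \citep{kaplan2020,hoffmann2022}.
When fresh samples run out, training has to revisit old ones, and experiments indicate that a few repetitions are almost as useful as new data \citep{muennighoff2023}.

Sketched linear regression is a model in which such statements can be proved \citep{lin2024scaling,paquette2024}.
Suppose that the data spectrum decays with exponent $a$ and the signal with exponent $b$, where $a>b>1$.
\citet{lin2025reuse} showed that multi-pass SGD then improves the one-pass rate $M^{1-b}+N^{(1-b)/a}$ to $M^{1-b}+N^{(1-b)/b}$, up to logarithmic factors.
Their proof compares SGD with full-batch \emph{gradient descent} (GD).
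Its longest part bounds the gap between the two, using an infinite hierarchy of auxiliary processes and $N$ leave-one-out copies of GD.
The other parts need head--tail decompositions, estimates of individual empirical eigenvalues, and several lemmas from \citet{lin2024scaling}.

\paragraph{Contributions.}
We prove the main theorem of \citet{lin2025reuse} without any of these tools. Three observations replace them.
\begin{enumerate}[leftmargin=*]
\item The gap between SGD and GD is controlled by the training loss and the largest leverage score. The training loss is bounded by a short recursion that holds for every dataset.
\item The lower bounds on the variance and on the fluctuation error follow from the same rank count.
\item The sketch is itself a sample of size $M$ from the feature distribution. Hence one covariance comparison serves for both the sketch and the data.
\end{enumerate}

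\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\eqsim,\Omega(\cdot)$ hide positive constants, and $c,C$ denote such constants. They depend only on $(a,b)$ and on the constants implicit in the hypotheses.
Logarithms are in base $2$, and $\ln$ is the natural logarithm.
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite (PSD) order.
We set $\|v\|_B^2:=v^\top Bv$ and $\|X\|_{L^p}:=(\E|X|^p)^{1/p}$.

\section{Setup}\label{sec:setup}

Let $x$ be a feature vector in a separable Hilbert space, $y$ a real response, and $\risk(w):=\E(\langle x,w\rangle-y)^2$.
A sketching matrix $S$ has $M$ rows and independent $\Ncal(0,1/M)$ entries. The risk of a parameter $v\in\R^M$ is $\risk_M(v):=\E(\langle Sx,v\rangle-y)^2$.
Given i.i.d.\ samples $(x_i,y_i)_{i=1}^N$, independent of $S$, write
\[
z_i:=Sx_i,\qquad Z:=(z_1,\dots,z_N)^\top,\qquad Y:=(y_1,\dots,y_N)^\top,\qquad R^2:=\max_{i}\|z_i\|^2 .
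\]
Both algorithms start at $v_0=\theta_0=0$ and run for $L$ steps:
\begin{align}
v_t&:=v_{t-1}+\gamma_t\,(y_{i_t}-z_{i_t}^\top v_{t-1})\,z_{i_t},\tag{multi-pass SGD}\\
\theta_t&:=\theta_{t-1}+\frac{\gamma_t}{N}Z^\top(Y-Z\theta_{t-1}).\tag{GD}
\end{align}
The indices $i_t$ are independent and uniform on $\{1,\dots,N\}$, and $N,L\ge2$.
For a parameter $\gamma>0$, the stepsizes are
\begin{equation}\label{eq:lr}
\gamma_t:=\gamma_0\,2^{-\lfloor t/K\rfloor},\qquad K:=\frac{L}{\log L},\qquad \gamma_0:=\min\Big\{\gamma,\frac1{4R^2}\Big\}.
\end{equation}
We measure training time by $T:=\gamma K$.
\citet{lin2025reuse} use $\Leff\gamma$ with $\Leff:=\lfloor K\rfloor$. This lies in $[T/2,T]$, so the two are interchangeable in all bounds.

\paragraph{Risk decomposition.}
As in that paper, we split the risk of the last iterate into four terms:
\[
\risk_M(v_L)=\underbrace{\min\risk}_{\Irr}
+\underbrace{\min\risk_M-\min\risk}_{\App}
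+\underbrace{\risk_M(\theta_L)-\min\risk_M}_{\Exc}
+\underbrace{\risk_M(v_L)-\risk_M(\theta_L)}_{\Flu}.
\]
Let $H:=\E[xx^\top]$, $\Sigma:=SHS^\top$ and $\Sh:=Z^\top Z/N$. Define the polynomials
\[
\phi_t(s):=\prod_{m=t+1}^L(1-\gamma_ms),\qquad
g(s):=\sum_{t=1}^L\gamma_t\phi_t(s)=\frac{1-\phi_0(s)}{s}.
\]
With $v^*$ the minimizer of $\risk_M$, the bias and variance terms of \citet{lin2025reuse} are
\[
\Bias:=\E\|\phi_0(\Sh)v^*\|_\Sigma^2,\qquad
\Var:=\frac1{N^2}\sum_{i=1}^N\E\|g(\Sh)z_i\|_\Sigma^2=\frac1N\,\E\|g(\Sh)z_1\|_\Sigma^2 .
\]
Expectations are conditional on $S$. They average over the data, the indices, and the true parameter $w^*$ introduced next.

\section{Main results}\label{sec:main}

We first state the conditions on the data.

\begin{assumption}\label{ass}
Let $(\lambda_j,e_j)_{j\ge1}$ be the eigenpairs of $H$ in non-increasing order. The parameter $w^*$ is drawn from a prior, independently of the features and the sketch.
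\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item \textbf{Gaussian design.} $x\sim\Ncal(0,H)$.
\item \textbf{Well-specified model.} $y=\langle x,w^*\rangle+\epsilon$, with $\E[\epsilon\mid x,w^*]=0$ and $\E[\epsilon^2\mid x,w^*]=\sigma^2$.
\item \textbf{Power-law spectrum.} $\lambda_j\eqsim j^{-a}$ for all $j\ge1$, where $a>1$.
\item \textbf{Source condition.} The coordinates $u_j^*:=\sqrt{\lambda_j}\langle e_j,w^*\rangle$ satisfy $\E[u_i^*u_j^*]=0$ for $i\ne j$ and $\E[(u_j^*)^2]\eqsim j^{-b}$, where $b>1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Error bounds for multi-pass SGD]\label{thm}
Let Assumption~\ref{ass} hold, and let $\gamma\lesssim1/\log N$ and $T\lesssim N^a$.
The following statements hold with probability at least $1-e^{-\Omega(M)}$ over $S$.
\begin{enumerate}[leftmargin=*]
\item $\Irr=\risk(w^*)=\sigma^2$.
\item If $b<a+1$, then $\E[\App]\eqsim M^{1-b}$.
\item If $\sigma^2\gtrsim1$, then $\E[\Exc]\eqsim\Bias+\sigma^2\Var$. If $b<a+1$, then for some constant $c>0$,
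\begin{align*}
\Bias&\lesssim\max\{M^{1-b},T^{(1-b)/a}\},\\
\Bias&\gtrsim T^{(1-b)/a}\quad\text{when } T\gtrsim1\text{ and }T^{1/a}\le M/c .
\end{align*}
Moreover, $\Var\lesssim\min\{M,T^{1/a}\}/N$, and $\Var\eqsim\min\{M,T^{1/a}\}/N$ when $T\gtrsim1$.
\item If $\sigma^2\eqsim1$, then
\begin{align*}
\E[\Flu]&\lesssim\gamma\log N\cdot T^{1/a-1},\\
\E[\Flu]&\gtrsim\gamma\,T^{1/a-1}\quad\text{when }1\lesssim T\lesssim M^a .
\end{align*}
\end{enumerate}
\end{theorem}

The proof is assembled in Appendix~\ref{sec:pf}. We add two comments on the statement.

\paragraph{Comparison with \citet{lin2025reuse}.}
Parts 1--3 are their bounds, and part 4 implies theirs.
Their fluctuation upper bound has an extra term $\gamma\log N\cdot T^{1/a}/N$ and requires $T\lesssim N^{(1-\varepsilon)a}$ for a fixed $\varepsilon>0$. Their lower bound also requires $T\lesssim N$.
Neither restriction is needed here.
The factor $\log N$ can be removed as well when $T^{1/a}\gtrsim\log^2N$ (Appendix~\ref{sec:flu-upper}).

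\paragraph{Implicit hypotheses.}
Three conditions above are not printed in the original statement.
First, the noise variance is $\sigma^2$ \emph{conditionally} on $(x,w^*)$. This holds for independent noise, and the original proof uses independence between the noise and the sketched features.
Second, the lower bounds in parts 3 and 4 assume $T\gtrsim1$.
Third, the condition $b<a+1$, printed there for part 3, is imposed in part 2 too.
The theorem is false if any one of these is simply dropped. Appendix~\ref{sec:necessity} proves this and gives the correct approximation rate for $b\ge a+1$.

\section{Proof Overview}\label{sec:overview}

Write $\psi_t:=K\gamma_t\phi_t$. The analysis rests on the quantity $\|\psi(\Sh)z_i\|_\Sigma^2$, with $\psi=g$ for the variance and $\psi=\psi_t$ for the fluctuation error.
Both polynomials are at most a constant times $1/(s+1/T)$.
The quantity is therefore controlled by the leverage score $z_i^\top(\Sigma+I/T)^{-1}z_i$, a Gaussian quadratic form with mean $\lesssim\min\{M,T^{1/a}\}$.
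A matching lower bound holds because the Gram matrix has too few large eigenvalues for their eigenspace to capture the leading columns of $Z$ (Lemma~\ref{lm:sample}). This settles the variance.

The difference $v_L-\theta_L$ is a sum of martingale increments. If $r_{t,i}$ is the residual of $v_t$ on sample $i$, then
\[
\E[\Flu]\le\frac1{K^2}\sum_{t=1}^L\E\Big[\frac1N\sum_{i=1}^N r_{t-1,i}^2\,\|\psi_t(\Sh)z_i\|_\Sigma^2\Big].
\]
At the corresponding point, \citet{lin2025reuse} pull the largest residual (of GD) out of the average, and they need a leave-one-out argument to bound it.
We pull out the other factor.
What remains is the training loss, whose average over each constant-stepsize phase is at most a constant times its initial value (Lemma~\ref{lm:train}).
For the lower bound, we use that the residuals still carry most of the label noise early in the first phase.

Finally, the approximation error and the bias are bounded above by one ridge approximation problem, and below by counting dimensions (Lemma~\ref{lm:sketch} and Appendix~\ref{sec:bias}).

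\section{Related Works}\label{sec:related}

\paragraph{Theoretical studies of scaling laws.}
The closest work is \citet{lin2025reuse}, which builds on the one-pass analysis of \citet{lin2024scaling}.
From it we take the theorem, the risk decomposition, the exchange of $\Sigma$ for $\Sh$ after regularization, and the sign-symmetry argument in the bias lower bound.
\citet{chen2026} treat mini-batches and warmup--stable--decay schedules.
They state independent noise, $b<a+1$ and $T\gtrsim1$ explicitly. Their multi-pass theorem assumes $\gamma L\log N\lesssim N$, so it does not reach the range $T\lesssim N^a$.
The saturation of the approximation error at $M^{-a}$ also appears in \citet{paquette2024}.

\paragraph{Risk bounds for SGD and GD.}
\citet{lin2017optimal} expand the gap between SGD and GD as a martingale and bound it through the training loss.
They control that loss by comparing with earlier iterates, an idea of \citet{shamir2013}.
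Appendix~\ref{sec:flu-upper} follows this plan, and Lemma~\ref{lm:train} adapts their argument to geometric stepsizes.
They work with a uniform bound on the feature norms. Using leverage scores instead is what yields the factor $T^{1/a-1}$.
The perturbation expansion that we avoid comes from \citet{aguech2000} and \citet{pillaud2018}.
For constant-stepsize GD, \citet{wu2025risk} and \citet{kim2026} prove instance-wise risk bounds for general spectra. Those bounds do not address the fluctuation error.

\paragraph{Ridge regression and random features.}
Comparing regularized covariances through the effective dimension is classical \citep{caponnetto2007,hsu2014}, and \citet{bach2017} and \citet{rudi2017} use it to bound the approximation error of random features.
The largest leverage score appears as a complexity measure in \citet{bach2013}.
Our use of exchangeability is in the spirit of \citet{mourtada2022}.

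\section{Conclusion}

The error bounds behind the scaling laws for data reuse follow from a covariance comparison, a rank count and a training-loss recursion.
Two limitations remain. We use the Gaussian design throughout, and the two fluctuation bounds may differ by a logarithmic factor when $T^{1/a}\ll\log^2N$.

\newpage
\appendix

\section{Preliminary}

\subsection{Comments and additional notation}\label{sec:notation}

By rotational invariance of $S$, we take $H$ to be diagonal.
Let $A:=SH^{1/2}$ and $u^*:=(u_j^*)_{j\ge1}$, so that $\Sigma=AA^\top$ and $\E\|u^*\|^2\lesssim1$.
Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $\Sigma$.
We fix a sketch in the event of Lemma~\ref{lm:sketch}, on which $\mu_j\eqsim j^{-a}$, and use coordinates on $\R^M$ in which $\Sigma$ is diagonal.
The lemmas of Appendix~\ref{sec:aux} use only the notation of this subsection and can be read first.

Let $G:=ZZ^\top/N$. The matrices $G$ and $\Sh$ have the same nonzero eigenvalues, all at most $R^2\le1/(4\gamma_0)$.
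The spectral variable $s$ always ranges over $[0,1/(4\gamma_0)]$, where $0\le\phi_t(s)\le1$.
The ridge approximation error, the leverage scores and the effective dimension are
\begin{gather*}
\Acal(\alpha):=\E\min_{v\in\R^M}\big\{\|A^\top v-u^*\|^2+\alpha\|v\|^2\big\},\\
q_i(\alpha):=z_i^\top(\Sigma+\alpha I)^{-1}z_i,\qquad
d(\alpha):=\E q_1(\alpha)=\sum_{j=1}^M\frac{\mu_j}{\mu_j+\alpha}.
\end{gather*}
For every $\alpha>0$ we have $d(\alpha)\le M$ and
\begin{equation}\label{eq:dim}
d(\alpha)\lesssim\int_0^\infty\min\{1,u^{-a}/\alpha\}\,du\lesssim\alpha^{-1/a}.
\end{equation}

Two random numbers account for atypical samples.
The first is $\omega:=\gamma/\gamma_0\ge1$.
The second is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\Sigma+\alpha I\preceq\kappa(\Sh+\alpha I)
\end{equation}
holds for $\alpha=1/T$, and hence for all $\alpha\ge1/T$.
Every fixed moment of $\omega$ and $\kappa$ is $\lesssim1$ (Lemma~\ref{lm:moments}), so H\"older's inequality removes them from expectations.

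\subsubsection{Properties of the stepsize}

Extend \eqref{eq:lr} to all $t\ge0$ and set $\tau_t:=\sum_{m=t+1}^\infty\gamma_m$.
We have $1<K\le L$, $\gamma_02^{-m/K}\le\gamma_m\le2\gamma_02^{-m/K}$, and $(\ln2)/K\le2^{1/K}-1\le1/K$.
Summing the geometric series and using $2^{-L/K}=1/L$ gives
\begin{equation}\label{eq:tau}
K\gamma_t/2\le\tau_t\le3K\gamma_t\le3T,\qquad \tau_L\le3\gamma_0 .
\end{equation}
Also, $\gamma_t\ge\gamma_0/2$ for $t\le\lceil K\rceil$.

\begin{lemma}[Bounds on the polynomials]\label{lm:filter}
For $0\le t\le L$,
\[
e^{-6Ts}\le\phi_t(s)\le\frac{5}{1+K\gamma_ts},
\qquad
\frac1{2\omega(s+1/T)}\le g(s)\le\frac4{s+1/T}.
\]
\end{lemma}

\begin{proof}
Since $e^{-2u}\le1-u\le e^{-u}$ on $[0,1/2]$, \eqref{eq:tau} gives
$e^{-6Ts}\le\phi_t(s)\le e^{-(\tau_t-\tau_L)s}\le e^{3/4}/(1+K\gamma_ts/2)$.
Next, $\tau:=\sum_{t=1}^L\gamma_t$ lies in $[T/(2\omega),3T]$, and $1-\tau s\le\phi_0(s)\le1/(1+\tau s)$.
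Hence $1/(s+1/\tau)\le g(s)\le\min\{\tau,1/s\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:pf}

\paragraph{Irreducible error.}
Assumption~\ref{ass}B gives $\risk(w)=\sigma^2+\|w-w^*\|_H^2$, which proves part 1.

\paragraph{Approximation error.}
Likewise $\risk_M(v)=\sigma^2+\|A^\top v-u^*\|^2$. Thus $v^*=\Sigma^{-1}Au^*$, and by orthogonality
\begin{equation}\label{eq:pyth}
\|A^\top v-u^*\|^2=\App+\|v-v^*\|_\Sigma^2\qquad\text{for all }v\in\R^M.
\end{equation}
In particular $\E[\App]=\Acal(0)$.
Part 2 follows from Lemma~\ref{lm:sketch}(ii), and from Lemma~\ref{lm:sketch}(iii) applied to the range of $A^\top$.

\paragraph{Excess risk of GD.}
Given $w^*$, the variable $\langle x_i,w^*\rangle-z_i^\top v^*$ has variance $\App$ and is jointly Gaussian with $z_i$.
Its covariance with $z_i$ is $Au^*-\Sigma v^*=0$, so the two are independent.
Therefore $\tilde\epsilon:=Y-Zv^*$ satisfies
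\begin{equation}\label{eq:noise}
\E[\tilde\epsilon\mid Z,w^*]=0,\qquad \E[\tilde\epsilon\tilde\epsilon^\top\mid Z,w^*]=(\sigma^2+\App)\,I .
\end{equation}
Unrolling GD gives $\theta_L-v^*=-\phi_0(\Sh)v^*+g(\Sh)Z^\top\tilde\epsilon/N$.
The stepsizes are functions of $Z$, which is independent of $w^*$. So \eqref{eq:pyth} and \eqref{eq:noise} give
\[
\E[\Exc]=\Bias+(\sigma^2+\E[\App])\,\Var .
\]
Since $\E[\App]\le\E\|u^*\|^2\lesssim1$, this proves the first claim of part 3.
The other claims are Lemmas~\ref{lm:bias-upper}, \ref{lm:bias-lower} and~\ref{lm:var}.

\paragraph{Fluctuation error.}
Let $r_t:=Y-Zv_t$ and $\xi_t:=r_{t-1,i_t}z_{i_t}-\frac1N\sum_ir_{t-1,i}z_i$.
Subtracting the two recursions gives
\[
v_t-\theta_t=(I-\gamma_t\Sh)(v_{t-1}-\theta_{t-1})+\gamma_t\xi_t .
\]
Given the data and $w^*$, the $\xi_t$ are martingale differences.
Hence $v_t$ has conditional mean $\theta_t$, and
\begin{equation}\label{eq:flu}
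\E[\Flu]=\E\|v_L-\theta_L\|_\Sigma^2=\frac1{K^2}\sum_{t=1}^L\E\|\psi_t(\Sh)\xi_t\|_\Sigma^2,
\qquad \psi_t:=K\gamma_t\phi_t .
\end{equation}
Lemmas~\ref{lm:flu-upper} and~\ref{lm:flu-lower} bound this sum and prove part 4. \qed

\subsection{Necessity of the implicit hypotheses}\label{sec:necessity}

This subsection is not used in the proof of Theorem~\ref{thm}.

\paragraph{Conditional noise variance.}
Let $\epsilon=\pm\sigma\mathbf 1_E/\sqrt{\mathbb P(E)}$, with an independent fair sign, where $E:=\{\|x\|\le1/\sigma\}$ has positive probability.
Then $\E[\epsilon\mid x,w^*]=0$ and $\E\epsilon^2=\sigma^2$.
As $g\le4T$, this noise adds at most $16T^2\mu_1\E[\epsilon^2\|Sx\|^2]/N$ to the noiseless value of $\E[\Exc]$.
The average of $\E[\epsilon^2\|Sx\|^2]$ over $S$ is $\E[\epsilon^2\|x\|^2]\le1$.
So as $\sigma\to\infty$, $\E[\Exc]$ stays bounded in probability over $S$, while $\sigma^2\Var\to\infty$.

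\paragraph{The condition $T\gtrsim1$.}
Fix $M,N,L$ and let $\gamma\to0$, so that $T\to0$. We have $\Acal(\alpha)\lesssim1$ and $d(\alpha)\lesssim1/\alpha$.
Lemmas~\ref{lm:bias-upper}, \ref{lm:var} and~\ref{lm:flu-upper} then give $\Bias\lesssim1$, $\Var\lesssim T/N$ and $\E[\Flu]\lesssim\gamma\log N$.
Each is of smaller order than the corresponding lower bound in Theorem~\ref{thm}.

\paragraph{The condition $b<a+1$.}
Let $S_j$ be the $j$-th column of $S$. By \eqref{eq:max} below, $\max_{j\le M}\|S_j\|\lesssim1$ with probability at least $1-e^{-3M}$.
On this event, for $j\le M$ and every $v$, \eqref{eq:floor} gives
\[
\|e_j-A^\top v\|^2\ge\big(1-\sqrt{\lambda_j}S_j^\top v\big)^2+cM^{-a}\|v\|^2\gtrsim(j/M)^a,
\]
because either the first square is at least $1/4$ or $\|v\|^2\gtrsim j^a$.
By \eqref{eq:dist}, $\E[\App]\gtrsim M^{-a}\sum_{j\le M}j^{a-b}$, and Lemma~\ref{lm:sketch}(ii) gives a matching upper bound.
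The rate is thus $M^{-a}\log(2M)$ for $b=a+1$ and $M^{-a}$ for $b>a+1$. Both are of larger order than $M^{1-b}$.

\section{Bias error}\label{sec:bias}

\subsection{An upper bound}

\begin{lemma}[An upper bound on the bias]\label{lm:bias-upper}
$\Bias\lesssim\Acal(1/T)$. If $b<a+1$, then $\Bias\lesssim\max\{M^{1-b},T^{(1-b)/a}\}$.
\end{lemma}

\begin{proof}
Condition on $w^*$, fix $v\in\R^M$, and put $h:=v^*-v$ and $P:=\phi_0(\Sh)$.
Then $Pv^*=Pv+h-(I-P)h$. By Lemma~\ref{lm:filter},
\[
\phi_0(s)^2(s+1/T)\le5\omega/T,\qquad (1-\phi_0(s))^2(s+1/T)\le s\,g(s)(s+1/T)\le4s .
\]
Since $\Sigma\preceq\kappa(\Sh+I/T)$, it follows that
\[
\|Pv^*\|_\Sigma^2\le3\big(5\kappa\omega\|v\|^2/T+\|h\|_\Sigma^2+4\kappa\|h\|_{\Sh}^2\big).
\]
By Lemma~\ref{lm:moments} and Cauchy--Schwarz, the expectation over $Z$ is $\lesssim\|v\|^2/T+\|h\|_\Sigma^2$.
By \eqref{eq:pyth}, $\|h\|_\Sigma^2\le\|A^\top v-u^*\|^2$.
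Minimizing over $v$ and averaging over $w^*$ proves the first claim. Lemma~\ref{lm:sketch}(ii) gives the second.
\end{proof}

\subsection{A lower bound}

\begin{lemma}[A lower bound on the bias]\label{lm:bias-lower}
If $b<a+1$, $T\gtrsim1$, and $T^{1/a}\le M/c$ for a large enough constant $c$, then $\Bias\gtrsim T^{(1-b)/a}$.
\end{lemma}

\begin{proof}
Let $J$ be a diagonal matrix of signs. Replacing every $z_i$ by $Jz_i$ preserves $\gamma_0$ and the law of $Z$, and turns $\phi_0(\Sh)$ into $J\phi_0(\Sh)J$.
Hence $\bar P:=\E\phi_0(\Sh)$ is diagonal.
Lemma~\ref{lm:filter} gives $\phi_0(s)\ge1-6Ts$, so $\bar P_{jj}\ge1-6T\mu_j\ge1/2$ for $j>m:=\lceil CT^{1/a}\rceil$, with $C$ large enough.

Let $v'$ be $v^*$ with all coordinates beyond the $m$-th set to zero. By Jensen's inequality and \eqref{eq:pyth},
\[
4\,\Bias\ge4\,\E\|\bar Pv^*\|_\Sigma^2\ge\E\|v'-v^*\|_\Sigma^2=\E\|A^\top v'-u^*\|^2-\Acal(0).
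\]
The vector $A^\top v'$ lies in a subspace of dimension at most $m$ that does not depend on $w^*$.
By Lemma~\ref{lm:sketch}(ii) and (iii), the right side is at least $c'm^{1-b}-C'M^{1-b}$.
Since $m\eqsim T^{1/a}\le M/c$, this is $\gtrsim T^{(1-b)/a}$ for large $c$.
\end{proof}

\section{Variance error}\label{sec:var}

\subsection{Upper and lower bounds for one sample}

The next lemma is used for both the variance and the fluctuation error.
Let $k:=\lceil\min\{M,T^{1/a}\}\rceil$, so that $1\le k\le M$ and $k\lesssim N$.

\begin{lemma}[One filtered sample]\label{lm:sample}
There is a constant $C_*$ for which the following holds with $\Lambda:=C_*k^{-a}$.
Let $\psi$ be a polynomial that is non-negative on $[0,1/(4\gamma_0)]$ and depends on the data only through $\gamma_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\alpha\ge1/T$ and $\psi(s)\lesssim1/(s+\alpha)$, then $\|\psi(\Sh)z_i\|_\Sigma^2\lesssim\kappa^2q_i(\alpha)$ for every $i$.
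\item If $\omega\psi(s)\gtrsim k^a$ for $s\le\Lambda$, then $\E\|\psi(\Sh)z_1\|_\Sigma^2\gtrsim k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Using \eqref{eq:kappa} twice,
\[
\psi(\Sh)\Sigma\psi(\Sh)\preceq\kappa\,\psi(\Sh)^2(\Sh+\alpha I)\preceq C\kappa(\Sh+\alpha I)^{-1}\preceq C\kappa^2(\Sigma+\alpha I)^{-1}.
\]

(ii) The columns of $Z$ are $\sqrt{\mu_j}\,\zeta_j$, with independent $\zeta_j\sim\Ncal(0,I_N)$.
Let $\Gamma:=\sum_{j\le k}\zeta_j\zeta_j^\top$, and let $\Pi$ be the spectral projector of $G$ onto $[0,\Lambda]$.
Exchangeability of the samples, the identity $Z\psi(\Sh)=\psi(G)Z$, and $\mu_k\gtrsim k^{-a}$ give
\begin{equation}\label{eq:gram}
\E\|\psi(\Sh)z_1\|_\Sigma^2=\frac1N\E\|\psi(G)Z\Sigma^{1/2}\|_F^2
=\frac1N\sum_{j=1}^M\mu_j^2\,\E\|\psi(G)\zeta_j\|^2
\gtrsim\frac1N\E\big[\omega^{-2}\tr(\Pi\Gamma)\big].
\end{equation}
The projector $I-\Pi$ has small rank. Indeed, $X\mapsto\tr(X(X+\Lambda I)^{-1})$ is concave on PSD matrices, so Jensen's inequality and \eqref{eq:dim} give
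\[
\E\|I-\Pi\|_F^2=\E\operatorname{rank}(I-\Pi)\le2\,\E\tr\big(\Sh(\Sh+\Lambda I)^{-1}\big)\le2d(\Lambda)\lesssim C_*^{-1/a}k .
\]
Also $\E\tr\Gamma=kN$ and $\E\|\Gamma\|_F^2=kN(N+k+1)\lesssim kN^2$.
By Cauchy--Schwarz, $\E\tr((I-\Pi)\Gamma)\le kN/2$ once $C_*$ is large enough.
Thus $\E\tr(\Pi\Gamma)\ge kN/2$, and Cauchy--Schwarz again gives
\[
(kN/2)^2\le\E\big[\omega^{-2}\tr(\Pi\Gamma)\big]\cdot\E\big[\omega^2\tr\Gamma\big].
\]
The last factor is $\lesssim kN$, since $\tr\Gamma\sim\chi^2_{kN}$ and $\E\omega^4\lesssim1$. Substituting into \eqref{eq:gram} proves (ii).
\end{proof}

\subsection{Variance error of GD}

\begin{lemma}[Bounds on the variance]\label{lm:var}
$N\,\Var\lesssim d(1/T)\lesssim\min\{M,T^{1/a}\}$. If $T\gtrsim1$, then $N\,\Var\gtrsim\min\{M,T^{1/a}\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:sample} with $\psi=g$. By Lemma~\ref{lm:filter}, part (i) applies with $\alpha=1/T$, and $\E[\kappa^2q_1(1/T)]\lesssim d(1/T)$ by Lemma~\ref{lm:moments}.
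If $T\gtrsim1$, then $k^a\lesssim T$. So $\omega g(s)\ge1/(2\Lambda+2/T)\gtrsim k^a$ for $s\le\Lambda$, and part (ii) applies.
\end{proof}

\section{Fluctuation error}\label{sec:flu}

\subsection{An upper bound}\label{sec:flu-upper}

For this subsection, let SGD continue past step $L$ with the stepsizes \eqref{eq:lr}.
Let $f_t:=\E[\|r_t\|^2/N\mid Z,Y]$ be its mean training loss, and let $I_\ell:=\{t\ge1:\lfloor t/K\rfloor=\ell\}$ be the $\ell$-th phase.

\begin{lemma}[Training loss in one phase]\label{lm:train}
For every dataset and every $\ell\ge0$, we have $\sum_{t\in I_\ell}f_{t-1}\le24Kf_0$.
\end{lemma}

\begin{proof}
Fix $0\le m<t$, and write $\rho:=r_{t-1,i_t}$ and $\rho':=r_{m,i_t}$. Since $z_{i_t}^\top(v_{t-1}-v_m)=\rho'-\rho$,
\[
\|v_t-v_m\|^2-\|v_{t-1}-v_m\|^2=2\gamma_t\rho(\rho'-\rho)+\gamma_t^2\|z_{i_t}\|^2\rho^2
\le\gamma_t(\rho')^2-\gamma_t(1-\gamma_{m+1}R^2)\rho^2 .
\]
Given the data, $\rho^2$ and $(\rho')^2$ have means $f_{t-1}$ and $f_m$. Taking these expectations and summing over $t>m$ gives
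\[
(1-\gamma_{m+1}R^2)F_m\le f_m,\qquad\text{where }F_m:=\frac1{\tau_m}\sum_{t>m}\gamma_tf_{t-1}.
\]
Hence $F_0\le\frac43f_0$, and
\[
\tau_{m+1}F_{m+1}=\tau_mF_m-\gamma_{m+1}f_m\le(\tau_{m+1}+\gamma_{m+1}^2R^2)F_m .
\]
By \eqref{eq:tau}, $\sum_{t\ge1}\gamma_t^2R^2/\tau_t\le2R^2\tau_0/K\le6\gamma_0R^2\le3/2$.
Therefore $F_m\le\frac43e^{3/2}f_0\le6f_0$ for all $m$.
If $m+1$ is the first step of $I_\ell$, then $\gamma_{m+1}\sum_{t\in I_\ell}f_{t-1}\le\tau_mF_m$ and $\tau_m=\gamma_{m+1}+\tau_{m+1}\le4K\gamma_{m+1}$. The claim follows.
\end{proof}

\begin{lemma}[An upper bound on the fluctuation error]\label{lm:flu-upper}
If $\sigma^2\lesssim1$, then
\[
\E[\Flu]\lesssim\frac{\log N}{K}\sum_{\ell\ge0}d(2^\ell/T)\lesssim\gamma\log N\cdot T^{1/a-1}.
\]
\end{lemma}

\begin{proof}
Let $t\le L$ lie in $I_\ell$, and put $\alpha_\ell:=2^\ell/T$.
Since $K\gamma_t\le1/\alpha_\ell$, Lemma~\ref{lm:filter} gives $\psi_t(s)\le5/(s+\alpha_\ell)$.
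Bounding a variance by a second moment and using Lemma~\ref{lm:sample}(i),
\[
\E\big[\|\psi_t(\Sh)\xi_t\|_\Sigma^2\mid Z,Y\big]\le f_{t-1}\max_i\|\psi_t(\Sh)z_i\|_\Sigma^2\lesssim f_{t-1}\,\kappa^2\max_iq_i(\alpha_\ell).
\]
Insert this into \eqref{eq:flu} and sum over each phase with Lemma~\ref{lm:train}:
\begin{equation}\label{eq:phases}
\E[\Flu]\lesssim\frac1K\sum_{\ell\ge0}\E\Big[f_0\,\kappa^2\max_iq_i(\alpha_\ell)\Big]
\lesssim\frac1K\sum_{\ell\ge0}\Big\|\max_iq_i(\alpha_\ell)\Big\|_{L^4}.
\end{equation}
For the second step, \eqref{eq:noise} gives $\E[f_0\mid Z,w^*]=\sigma^2+\App+\|v^*\|_{\Sh}^2$.
For fixed $w^*$, this has $L^2$ norm $\lesssim\sigma^2+\|u^*\|^2$, by Lemma~\ref{lm:moments} and \eqref{eq:pyth} at $v=0$.
We apply H\"older's inequality given $w^*$, and then average over $w^*$.

By Lemma~\ref{lm:moments}, the $\ell$-th summand in \eqref{eq:phases} is $\lesssim d(\alpha_\ell)\log N$.
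Finally, $\sum_\ell d(\alpha_\ell)\lesssim T^{1/a}$ by \eqref{eq:dim}, and $1/K=\gamma/T$.
\end{proof}

\paragraph{Removing the logarithm.}
By \eqref{eq:max}, the $\ell$-th summand in \eqref{eq:phases} is also $\lesssim d(\alpha_\ell)+\min\{1,1/\alpha_\ell\}\log N$.
As $T\lesssim N^a$, this gives $\E[\Flu]\lesssim(T^{1/a}+\log^2N)/K$, which is $\lesssim\gamma T^{1/a-1}$ when $T^{1/a}\gtrsim\log^2N$.

\subsection{A lower bound}

\begin{lemma}[A lower bound on the fluctuation error]\label{lm:flu-lower}
If $1\lesssim T\lesssim M^a$, then $\E[\Flu]\gtrsim\sigma^2\gamma\,T^{1/a-1}$.
\end{lemma}

\begin{proof}
Here $k\eqsim T^{1/a}$. Let $\delta\in(0,1]$ be a constant chosen below, and fix $1\le t\le\lceil\delta K\rceil$.
Write $r:=r_{t-1}$, with entries $\rho_1,\dots,\rho_N$, and $h_i:=\Sigma^{1/2}\psi_t(\Sh)z_i$.
By Lemma~\ref{lm:filter}, $\psi_t(s)\le5/(s+1/T)$, and $\omega\psi_t(s)\ge\frac T2e^{-6T\Lambda}\gtrsim k^a$ for $s\le\Lambda$.
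So Lemmas~\ref{lm:sample} and~\ref{lm:moments} give, with constants independent of $\delta$,
\begin{equation}\label{eq:h}
\E\|h_1\|^2\gtrsim k,\qquad \big(\E\|h_1\|^4\big)^{1/2}\lesssim k .
\end{equation}
A variance is half the mean squared distance between two independent copies. With exchangeability, this gives
\begin{equation}\label{eq:pair}
\E\|\psi_t(\Sh)\xi_t\|_\Sigma^2=\frac1{2N^2}\sum_{i,j}\E\|\rho_ih_i-\rho_jh_j\|^2\ge\frac14\,\E\|\rho_1h_1-\rho_2h_2\|^2 .
\end{equation}

Given the data, $r$ has mean $Y-Z\theta_{t-1}=QY$, where $Q:=\prod_{m=1}^{t-1}(I-\gamma_mG)$.
By Jensen's inequality and \eqref{eq:noise}, $\E[rr^\top\mid Z]\succeq\sigma^2Q^2$.
Put $\alpha:=1/(\delta T)$. Since $\sum_{m=1}^{t-1}\gamma_m\le1/\alpha$, we have
$1-\prod_{m=1}^{t-1}(1-\gamma_ms)^2\le\min\{1,2s/\alpha\}\le3s/(s+\alpha)$. Hence
\[
I-Q^2\preceq3G(G+\alpha I)^{-1}=\frac3NZ(\Sh+\alpha I)^{-1}Z^\top\preceq\frac{3\kappa}NZ(\Sigma+\alpha I)^{-1}Z^\top .
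\]
The leading $2\times2$ block of the last matrix is PSD with trace $\eta:=3\kappa(q_1(\alpha)+q_2(\alpha))/N$.
So the leading $2\times2$ block of $\E[rr^\top\mid Z]$ is $\succeq\sigma^2(1-\eta)I$.
By Lemma~\ref{lm:moments} and \eqref{eq:dim}, $\|\eta\|_{L^2}\lesssim(\delta T)^{1/a}/N\lesssim\delta^{1/a}$.
Since $h_1$ and $h_2$ are functions of $Z$, \eqref{eq:h} and Cauchy--Schwarz give
\[
\E\|\rho_1h_1-\rho_2h_2\|^2\ge\sigma^2\,\E\big[(1-\eta)(\|h_1\|^2+\|h_2\|^2)\big]\ge\sigma^2k\,(c-C\delta^{1/a}).
\]
Choose $\delta$ so that $C\delta^{1/a}\le c/2$.
By \eqref{eq:pair}, each of the first $\lceil\delta K\rceil$ summands in \eqref{eq:flu} is $\gtrsim\sigma^2k$.
Thus $\E[\Flu]\gtrsim\sigma^2k/K\eqsim\sigma^2\gamma T^{1/a-1}$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

\subsection{General concentration bounds}

We use one result from the literature.

\begin{fact}[{\citealp[Corollary~2]{kl2017}}]\label{fact}
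Let $\widehat B$ be the empirical second-moment operator of $n$ independent $\Ncal(0,B)$ vectors in a separable Hilbert space, with $\|B\|\le1$.
If $t\ge1$ and $\tr B+t\le n$, then with probability at least $1-e^{-t}$,
\[
\|\widehat B-B\|\le C_0\sqrt{(\tr B+t)/n},
\]
where $C_0$ is an absolute constant.
\end{fact}

We also need an elementary bound for a quadratic form $X=\zeta^\top B\zeta$, where $B\succeq0$ is nonzero and $\zeta$ is standard Gaussian.
Since $(1-2u)^{-1/2}\le e^{2u}$ on $[0,1/4]$, we have $\E e^{X/(4\|B\|)}\le e^{\tr B/(2\|B\|)}$.
For $n$ copies of $X$, Markov's inequality and a union bound then give, for $t\ge0$ and each fixed $p\ge1$,
\begin{equation}\label{eq:max}
\mathbb P\Big(\max_{i\le n}X_i>2\tr B+4\|B\|(\ln n+t)\Big)\le e^{-t},
\qquad
\Big\|\max_{i\le n}X_i\Big\|_{L^p}\lesssim\tr B+\|B\|\ln n .
\end{equation}

\subsection{Concentration bounds under power-law spectrum}

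\begin{lemma}[Covariance comparison]\label{lm:compare}
Let $D$ be a covariance operator whose $j$-th eigenvalue is $\lesssim j^{-a}$, and let $\widehat D$ be the empirical second-moment operator of $n$ independent $\Ncal(0,D)$ vectors.
There is a constant $\delta\in(0,1/3]$ such that, with probability at least $1-\frac12e^{-\delta n}$,
\[
c(D+\alpha I)\preceq\widehat D+\alpha I\preceq C(D+\alpha I)\qquad\text{for all }\alpha\ge n^{-a}.
\]
\end{lemma}

\begin{proof}
Choose $\delta\le1/3$ with $C_0\sqrt{3\delta}\le1/2$.
Let $D':=D+C_1n^{-a}I$ and $B:=D(D')^{-1}$.
The integral in \eqref{eq:dim} shows that $\tr B\le\delta n$ for a large constant $C_1\ge1$.

If $n\ge1/\delta$, apply Fact~\ref{fact} with $t=2\delta n$ to the vectors multiplied by $(D')^{-1/2}$.
It gives $-\frac12D'\preceq\widehat D-D\preceq\frac12D'$, except with probability $e^{-2\delta n}\le\frac12e^{-\delta n}$.
For $\alpha\ge n^{-a}$, the operator $\widehat D+C_1\alpha I$ then lies between $\frac12$ and $\frac32$ times $D+C_1\alpha I$.
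Replacing $C_1\alpha$ by $\alpha$ costs a factor of $C_1$.

If $n<1/\delta$, then $\alpha\gtrsim1\gtrsim\tr D$.
By Markov's inequality, $\tr\widehat D\le6\tr D$ except with probability $1/6\le\frac12e^{-\delta n}$.
Both operators are then comparable to $\alpha I$.
\end{proof}

We apply this lemma first to the sketch and then to the data.

\begin{lemma}[The sketch]\label{lm:sketch}
With probability at least $1-e^{-\Omega(M)}$ over $S$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\mu_j\eqsim j^{-a}$ for $j\le M$.
\item For all $\alpha\ge0$, with $\beta:=\max\{\alpha,M^{-a}\}$, we have $\Acal(\alpha)\lesssim\sum_{j\ge1}j^{-b}\min\{1,\beta j^a\}$. If $b<a+1$, this is $\lesssim\beta^{(b-1)/a}$.
\item If $m\ge1$ and $V$ is a subspace of dimension at most $m$ that does not depend on $w^*$, then $\E\dist(u^*,V)^2\gtrsim m^{1-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows of $\sqrt MA$ are independent $\Ncal(0,H)$ vectors. So Lemma~\ref{lm:compare} applies with $D=H$, $\widehat D=A^\top A$ and $n=M$.
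Next, let $S_j$ be the $j$-th column of $S$, and let $C_2$ be a large integer constant.
Apply Fact~\ref{fact}, with $B=I_M$ and $t=2M$, to the vectors $\sqrt MS_j$ for $M<j\le(C_2+1)M$.
Except with probability $e^{-2M}$, their empirical second moment is $\succeq I/2$, and so
\begin{equation}\label{eq:floor}
\Sigma\succeq\sum_{j>M}\lambda_jS_jS_j^\top\succeq cM^{-a}I .
\end{equation}
The two events hold together with probability at least $1-e^{-\delta M}$.

(i) The nonzero eigenvalues of $A^\top A$ are the $\mu_j$.
By \eqref{eq:floor} and the min--max principle, $\mu_j\eqsim\mu_j+M^{-a}\eqsim\lambda_j+M^{-a}\eqsim j^{-a}$.

(ii) Solving the ridge problem and inverting the comparison gives
\[
\Acal(\alpha)\le\Acal(\beta)=\beta\,\E\big[u^{*\top}(A^\top A+\beta I)^{-1}u^*\big]
\lesssim\beta\,\E\big[u^{*\top}(H+\beta I)^{-1}u^*\big]\lesssim\sum_{j\ge1}j^{-b}\min\{1,\beta j^a\}.
\]
For $b<a+1$, split the sum at $j=\beta^{-1/a}$. Each part is $\lesssim\beta^{(b-1)/a}$.

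(iii) Let $\Pi_V$ be the orthogonal projector onto $V$. Its diagonal entries lie in $[0,1]$ and sum to at most $m$. By Assumption~\ref{ass}D,
\begin{equation}\label{eq:dist}
\E\dist(u^*,V)^2=\sum_{j\ge1}\E[(u_j^*)^2]\dist(e_j,V)^2\gtrsim(2m)^{-b}\sum_{j\le2m}\big(1-(\Pi_V)_{jj}\big)\ge(2m)^{-b}m .
\end{equation}
This proves the last claim.
\end{proof}

\begin{lemma}[The data]\label{lm:moments}
Let $S$ be as in Lemma~\ref{lm:sketch}, $\gamma\lesssim1/\log N$ and $T\lesssim N^a$.
For each fixed $p\ge1$, all $\alpha>0$ and all deterministic $h\in\R^M$,
\begin{gather*}
\|q_1(\alpha)\|_{L^p}\lesssim d(\alpha),\qquad
\Big\|\max_iq_i(\alpha)\Big\|_{L^p}\lesssim d(\alpha)\log N,\qquad
\big\|h^\top\Sh h\big\|_{L^p}\lesssim\|h\|_\Sigma^2,\\
\|\omega\|_{L^p}\lesssim1,\qquad \|\kappa\|_{L^p}\lesssim1 .
\end{gather*}
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:max} and $\|B\|\le\tr B$.
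The third is the triangle inequality applied to $\frac1N\sum_i(z_i^\top h)^2$.
By \eqref{eq:max}, $\|R^2\|_{L^p}\lesssim\log N$, which bounds $\omega=\max\{1,4\gamma R^2\}$.
Finally, since $1/T\gtrsim N^{-a}$, Lemma~\ref{lm:compare} with $D=\Sigma$ and $n=N$ gives $\kappa\lesssim1$ except with probability $e^{-\delta N}$.
On every sample, $\kappa\le1+T\mu_1\lesssim N^a$.
Hence $\E\kappa^p\lesssim1+N^{ap}e^{-\delta N}\lesssim1$.
\end{proof}

\end{document}
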